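\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{The Memory Cost of Adaptive Agent Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent for a non-Markovian environment can be built in two levels: a designer picks the kernel that updates a finite agent state, and soft $Q$-learning on offline data picks the policy. The inner level can miss a good policy that the kernel is able to represent. We determine how much memory the designer needs to make up for this. Let $\gamma$ be the discount factor, $\eps$ the accuracy in normalized value, and $H\approx\log(1/\eps)/(1-\gamma)$ the effective horizon. For $\eps\ge3(1-\gamma)$, every environment with stationary data admits a kernel with $O(nH)$ states on which unmodified soft $Q$-learning comes within $\eps$ of the best $n$-state controller. No filter stability, observability or realizability condition is needed. For small $\eps$, we show that $\Omega(nH)$ states are necessary, already in finite partially observed Markov decision processes. At arbitrarily fine accuracy the memory needed remains linear in $n$, and $O(n|\cA|H^4)$ states suffice with $|\cA|$ actions.
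\end{abstract}

\section{Introduction}

A learning agent rarely observes the state of its environment. It keeps a summary of its past, the \emph{agent state}, and runs an algorithm such as $Q$-learning as though the summary were Markovian \cite{DVZ22,CSBD24}. Velicheti, Bose and Ba\c{s}ar \cite{VBB26} propose to optimize the summary itself. Their goal is the best pair of a state-update kernel and a policy, that is, the best finite-state controller. Their method searches over kernels and leaves the policy to soft $Q$-learning on a fixed dataset. They analyze the convergence of both loops, and note that this does not certify the quality of the resulting agent.

The difficulty is an old one. A summary that suffices to \emph{represent} a good policy need not suffice to \emph{learn} it by bootstrapping \cite{SJJ94,McC96,LWL06}. Even the global optimum of the outer search may therefore fall well short of the best controller of the same size.

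Existing guarantees exclude this by a hypothesis on the summary. They ask that it nearly determine the optimal action values \cite{MH18,DVZ22}, that it be an approximate information state \cite{SSSM22,SGM24}, or that it be a window under a stable filter \cite{KY23}. Recent work weakens realizability to a condition called rewire-robustness, for a variant of $Q$-learning \cite{EVM26}. Extreme state aggregation \cite{Hut14} applies to every environment, but its states are functions of the whole history and need not admit a recursive update. The memory needed for representation alone is studied in \cite{KES26}. We know of no earlier bound on the memory needed for learning in terms of the memory needed for representation.

This paper gives such a bound and shows that it is tight. Suppose that an $n$-state controller achieves a certain value. We prove that (i) in every environment, a kernel with $(3n+2)H$ states makes soft $Q$-learning achieve the same value, up to a single one-step reward and the usual terms for temperature and truncation at horizon $H$; (ii) order $nH$ states are necessary in a family of partially observed Markov decision processes (POMDPs); and (iii) the remaining one-step reward can be removed with an overhead that is polynomial in $H$ and the number of actions. In short, leaving the policy to $Q$-learning costs a clock and two bits of memory, and the bits spent on the clock cannot be saved.

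\section{Designed Agents and Finite-State Controllers}
\label{sec:setup}

The action set $\cA$ and observation set $\cO$ are finite, with $|\cA|\ge2$. Let $x_t$ be the entire past $(\dots,a_{t-1},o_t)$. The law of $o_{t+1}$ given $(x_t,a_t)$ is arbitrary. We use only that $(x_{t+1},o_{t+1})$ is drawn from a fixed kernel given $(x_t,a_t)$, so in a POMDP we may take $x_t$ to be the latent state. The reward is $r(a_t,o_{t+1})\in[0,1]$ and the discount factor is $\gamma\in(0,1)$. The reward does not depend on the agent state, since we compare agents with different state sets.

An agent has a finite state set $\cS$, a designated initial state $s_0$, a kernel $f$ and a policy $\pi$. It acts and updates by $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim f(\cdot|s_t,a_t,o_{t+1})$.

\begin{assumption}[Stationary data]\label{ass:data}
The data are generated by independent actions with a law $\pi_b$ of full support. The resulting process is stationary and ergodic, with $x_t\sim\mu$. Agents are deployed from $x_0\sim\mu$.
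\end{assumption}

This assumption is in force throughout. As in the experiments of \cite{VBB26}, the behavioral policy ignores the agent state, so one dataset serves every kernel. We write $V(f,\pi)$ for the expected discounted reward in deployment.

For a finite measure $b$ on the values of $x_t$, let $|b|$ be its mass and $\bar b=b/|b|$. Define
\[
(T_{a,o}b)(E)=\int \mathbb P(x_{t+1}\in E,\ o_{t+1}=o\mid x_t=x,\ a_t=a)\,b(dx).
\]
A \emph{belief} is a probability measure $b$. We put $P(o|b,a)=|T_{a,o}b|$, $b^{a,o}=T_{a,o}b/P(o|b,a)$ and $r(b,a)=\sum_oP(o|b,a)r(a,o)$. Terms of probability zero are omitted from sums.

A strictly positive kernel $f$ forgets its initial state geometrically fast, so the data drive a stationary process $(x_t,s_t)$. The measures $\nu_s=\mathbb P(x_t\in\cdot\,,\ s_t=s)$ satisfy
\begin{equation}\label{eq:balance}
\nu_{s'}=\sum_{s,a,o}\pi_b(a)f(s'|s,a,o)\,T_{a,o}\nu_s,\qquad \sum_s\nu_s=\mu .
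\end{equation}
Let $b_s=\bar\nu_s$. The limit of soft $Q$-learning at temperature $\tau>0$ \cite[Theorem~1]{VBB26} is the unique solution of
\begin{equation}\label{eq:bellman}
\begin{split}
Q(s,a)&=r(b_s,a)+\gamma\sum_{o,s'}P(o|b_s,a)f(s'|s,a,o)W(s'),\\
W(s)&=\tau\log\sum_a\exp\bigl(Q(s,a)/\tau\bigr).
\end{split}
\end{equation}
The learned policy is $\widehat\pi_f(a|s)=\exp((Q(s,a)-W(s))/\tau)$. We work directly with \eqref{eq:bellman}. With $\chi=\tau\log|\cA|$, the entropy bound for the softmax reads
\begin{equation}\label{eq:softmax}
\max_aQ(s,a)\;\le\; W(s)\;\le\;\sum_a\widehat\pi_f(a|s)Q(s,a)+\chi .
\end{equation}

We compare the optimal values of bi-level design and of joint optimization,
\[
D_N^\tau=\sup_{|\cS|\le N,\ f>0}V(f,\widehat\pi_f),
\qquad
J_n=\sup_{|\cS|\le n,\ f,\ \pi}V(f,\pi).
\]
Clearly $D_n^\tau\le J_n$. The \emph{memory cost of design} $N^\star(n,\gamma,\eps)$ is the least $N$ such that
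\begin{equation}\label{eq:goal}
\sup_{\tau>0}D_N^\tau\;\ge\; J_n-\frac{\eps}{1-\gamma}
\end{equation}
for all alphabets, environments and behavioral policies that satisfy Assumption~\ref{ass:data}.

Our upper bounds hold even if the controllers in $J_n$ may vary with time. Fix a horizon $H$. The $H$-step return of a time-varying controller is affine in each of its one-step rules, so a deterministic controller maximizes it (compare \cite{SM24}). We fix such a \emph{reference controller}. It has disjoint layers $M_0=\{m_0\},M_1,\dots,M_{H-1}$ of at most $n$ nodes each. Node $m$ plays $a_m$ and moves to node $mo$ on observing $o$. We delete nodes that are reached with probability zero, and redirect the edges into them arbitrarily. The return from node $m$ is the linear functional
\begin{equation}\label{eq:ell}
\ell_m(b)=\sum_o\Bigl(|T_{a_m,o}b|\,r(a_m,o)+\gamma\,\ell_{mo}(T_{a_m,o}b)\Bigr),
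\end{equation}
with $\ell=0$ at time $H$. By construction,
\begin{equation}\label{eq:trunc}
\ell_{m_0}(\mu)\ge J_n-\gamma^H/(1-\gamma).
\end{equation}

\section{Designing the Beliefs of an Agent}
\label{sec:beliefs}

The data enter \eqref{eq:bellman} only through the beliefs $b_s$. These need not resemble what the agent meets in deployment, which is usually a source of error. We show that the designer can \emph{choose} them, at a cost in memory that is easy to count. The designer then acts much like a sender in Bayesian persuasion \cite{KG11}, with $Q$-learning as the receiver.

A \emph{blueprint} consists of layers $\cS_0=\{s_0\},\cS_1,\dots,\cS_{H-1}$, a kernel $f^\circ$ from each layer to the next, and a belief $b_s$ for each state, called its \emph{label}. Solving \eqref{eq:bellman} backward with these labels, and with $W=0$ at time $H$, gives the values $Q,W$ and the softmax policy $\sigma$ of the blueprint. They satisfy \eqref{eq:softmax}. The \emph{return} of the blueprint is the true expected discounted reward of $(f^\circ,\sigma)$ over $H$ steps from $x_0\sim\mu$.

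A \emph{derivation} of length $K$ is a list of beliefs $\phi_0=\mu,\phi_1,\dots,\phi_K$ in which each $\phi_k$, $k\ge1$, is a nonnegative linear combination of the measures $T_{a,o}\phi_j$ with $j<k$.

\begin{lemma}[Realizing a blueprint]\label{lem:realize}
Suppose that a blueprint has $S$ states and that its labels are convex combinations of the beliefs in a derivation of length $K$. Then $D^\tau_{S+K+1}$ is at least the return of the blueprint.
\end{lemma}

\begin{proof}
Add states $z_0,\dots,z_K$ with labels $b_{z_k}=\phi_k$. Set $\deg z_k=k$, and $\deg s=K+H-t$ for $s\in\cS_t$. Stationarity gives $\mu=\sum_{a,o}\pi_b(a)T_{a,o}\mu$. Hence the label of every state $y\ne z_0$ can be written as
\[
b_y=\sum_{j<\deg y,\ j\le K}\ \sum_{a,o}w^y_{j,a,o}\,T_{a,o}\phi_j,\qquad w^y_{j,a,o}\ge0 .
\]
For small $\delta>0$, define a kernel as follows. From $z_j$, on input $(a,o)$, move to $y\ne z_0$ with probability $\delta^{\deg y-j}w^y_{j,a,o}/\pi_b(a)$, and otherwise to $z_0$. Within the blueprint follow $f^\circ$, and from its last layer move to $z_0$. Mix this kernel with the uniform one, giving the latter weight $\delta^{K+H+1}$, to obtain $f_\delta>0$. The initial state is $s_0$.

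For $y\ne z_0$, equation \eqref{eq:balance} becomes, in total variation,
\[
\nu_y=\sum_{j,a,o}\delta^{\deg y-j}w^y_{j,a,o}T_{a,o}\nu_{z_j}+\iota_y+O(\delta^{K+H+1}),
\]
where $\iota_y$ is the inflow from the preceding layer of the blueprint, if there is one. Induction along $z_1,\dots,z_K,\cS_0,\dots,\cS_{H-1}$ gives $|\nu_y|=O(\delta^{\deg y})$. Earlier layers have higher degree, so $|\iota_y|=O(\delta^{\deg y+1})$. Also $\nu_{z_0}=\mu-\sum_{y\ne z_0}\nu_y=\mu+O(\delta)$. A second induction in the same order gives $\nu_y=\delta^{\deg y}(b_y+O(\delta))$. Thus $\bar\nu_y\to b_y$ as $\delta\to0$.

Let $Q_\delta,W_\delta$ solve \eqref{eq:bellman} for $f_\delta$. They are bounded uniformly in $\delta$, and backward induction gives
\[
Q_\delta(s,a)=Q(s,a)+\gamma^{H-t}W_\delta(z_0)+o(1),\qquad s\in\cS_t .
\]
The middle term does not affect the softmax, so $\widehat\pi_{f_\delta}\to\sigma$ on the blueprint. The expected discounted reward of the first $H$ deployed steps therefore tends to the return of the blueprint. Later rewards are nonnegative.
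\end{proof}

\section{Matching a Controller with a Clock and Two Bits}
\label{sec:upper}

We want the learner to follow the reference controller. As with simple penal codes in repeated games \cite{Abr88}, we send every deviation to one common punishment path. The learner may still deviate, because the controller need not be optimal. We first bound the loss that this causes, and then choose labels that make the bound small.

\subsection{The Cost of Deviations}

Call a blueprint \emph{guided} if it has the following form. Layer $t$ consists of \emph{active} states, each a copy of a node in $M_t$, and, for $t\ge1$, one \emph{exit} state $\bot_t$. From a copy of $m$, the input $(a_m,o)$ leads to a copy of $mo$, possibly chosen at random. Every other transition leads to $\bot_{t+1}$. For a copy $s$ of $m$, write $a_s=a_m$ and $\ell_s=\ell_m$. For $s\in\cS_t$, let $d_s=\mathbb P(x_t\in\cdot\,,\ s_t=s)$ when the blueprint is deployed with its policy $\sigma$.

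\begin{lemma}[Deviations are paid for once]\label{lem:once}
Let $\alpha,\beta\ge0$. Suppose that a guided blueprint has $b_{\bot_t}=\bar d_{\bot_t}$ for all $t$, and that every active state with $d_s\ne0$ satisfies
\[
Q(s,a_s)\ge\ell_s(\bar d_s)-\alpha,\qquad r(b_s,a)\le r(\bar d_s,a)+\beta\quad\text{for all }a.
\]
Then its return is at least $\ell_{m_0}(\mu)-\alpha-\beta-\chi/(1-\gamma)$.
\end{lemma}

\begin{proof}
Sums over $s$ range over the active states of layer $t$. Let $R_t$ be the expected reward at time $t$, and put
\[
\Phi_t=\sum_s\ell_s(d_s)+|d_{\bot_t}|\,W(\bot_t),
\]
so that $\Phi_0=\ell_{m_0}(\mu)$ and $\Phi_H=0$. By \eqref{eq:ell}, the terms in which $a_s$ is played cancel in
\begin{align*}
R_t+\gamma\Phi_{t+1}-\Phi_t
={}&\sum_s|d_s|\sum_{a\ne a_s}\sigma(a|s)\bigl[r(\bar d_s,a)+\gamma W(\bot_{t+1})-\ell_s(\bar d_s)\bigr]\\
&+|d_{\bot_t}|\Bigl[\sum_a\sigma(a|\bot_t)Q(\bot_t,a)-W(\bot_t)\Bigr].
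\end{align*}
The second bracket is at least $-\chi$ by \eqref{eq:softmax}. The first is at least $Q(s,a)-Q(s,a_s)-\alpha-\beta$, and \eqref{eq:softmax} also gives $\sum_{a\ne a_s}\sigma(a|s)(Q(s,a)-Q(s,a_s))\ge-\chi$. The whole expression is thus at least $-\chi-p_t(\alpha+\beta)$, where $p_t$ is the probability that the first deviation occurs at time $t$. Multiply by $\gamma^t$, sum, and use $\sum_tp_t\le1$.
\end{proof}

\subsection{Optimistic Labels}

Lemma~\ref{lem:once} asks that the learner never underestimate the controller. We label each node with the most favorable belief that can arrive from the \emph{labels} of the previous layer or from deployment. One such belief per node is enough, however many histories lead there.

\begin{theorem}[Upper bound in every environment]\label{thm:upper}
Under Assumption~\ref{ass:data}, for all $n,H\ge1$ and $\tau>0$,
\[
D^\tau_{(3n+2)H}\;\ge\; J_n-1-\frac{\gamma^H+\tau\log|\cA|}{1-\gamma}.
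\]
\end{theorem}

\begin{proof}
Take the guided kernel with one copy of each node. Whatever the labels, $Q$ lies in $[0,(1+\chi)/(1-\gamma)]$, so all action probabilities are at least some $p_{\min}>0$. Let $\Sigma$ be the compact convex set of policies with entries at least $p_{\min}$.

Fix $\zeta>0$. Given any $\sigma\in\Sigma$, let $d_s$ be the measures obtained by deploying $\sigma$. They are all nonzero. Set $b_{\bot_t}=\bar d_{\bot_t}$ and $b_{m_0}=\mu$. Going forward in time, give each $m'\in M_{t+1}$ the list of candidates
\[
\bar d_{m'}\qquad\text{and}\qquad b_m^{a_m,o}\quad\bigl(m\in M_t,\ mo=m',\ P(o|b_m,a_m)>0\bigr).
\]
Let $b_{m'}$ be their mixture, with the weight of a candidate $\phi$ proportional to $\exp(\ell_{m'}(\phi)/\zeta)$. With $\zeta'=\zeta\log(n|\cO|+1)$, the entropy bound gives
\begin{equation}\label{eq:optimism}
\ell_{m'}(b_{m'})\ge\ell_{m'}(\phi)-\zeta'\qquad\text{for every candidate }\phi .
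\end{equation}

By induction, $d_m$ and $b_m$ are both combinations, with strictly positive coefficients, of the measures $T_{a_{t-1},o_t}\cdots T_{a_0,o_1}\mu$ over the paths of the controller that end at $m$. The pairs $(m,o)$ in each list therefore do not depend on $\sigma$, and the labels are continuous in $\sigma$. Sending $\sigma$ to the policy of the resulting blueprint is a continuous map of $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, which we now use. (A related fixed-point argument appears in \cite{PP02}.)

We claim that $Q(m,a_m)\ge\ell_m(b_m)-(H-1-t)\zeta'$ for $m\in M_t$. Equality holds in the last layer. If the claim holds in layer $t+1$, then \eqref{eq:softmax} and \eqref{eq:optimism} give
\[
W(mo)\ge\ell_{mo}(b_{mo})-(H-2-t)\zeta'\ge\ell_{mo}(b_m^{a_m,o})-(H-1-t)\zeta'.
\]
Substituting in \eqref{eq:bellman} and comparing with \eqref{eq:ell} proves the claim. Applying \eqref{eq:optimism} to the candidate $\bar d_m$ then gives $Q(m,a_m)\ge\ell_m(\bar d_m)-H\zeta'$. Lemma~\ref{lem:once} applies with $\alpha=H\zeta'$ and $\beta=1$.

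The blueprint has at most $1+(n+1)(H-1)$ states. Listed layer by layer, the beliefs $\bar d_s$ and $b_m$ form a derivation of length at most $(2n+1)(H-1)$. Lemma~\ref{lem:realize} thus uses at most $(3n+2)H$ states. Apply \eqref{eq:trunc} and let $\zeta\to0$.
\end{proof}

\begin{remark}
Values range over $[0,1/(1-\gamma)]$, so the additive $1$ is a fraction $1-\gamma$ of the range. For $n\ge2$ the kernel has at most $4nH$ states, which is the memory of the controller, a clock and two bits. Remark~1 of \cite{VBB26} separates the loss of the learned policy into a temperature gap and a representational gap. Our temperature term is the same as theirs. For a fixed kernel, the second gap cannot be bounded without structure in the environment. Theorem~\ref{thm:upper} shows that, once the kernel is optimized, the existence of a good small controller is all the structure that is needed.
\end{remark}

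\section{A Matching Lower Bound under a POMDP Environment}
\label{sec:lower}

One might hope to share one clock among all nodes, or to replace it by a small randomized counter. We now construct an environment in which no such saving is possible.

Fix $n\ge3$, $\gamma\ge0.9$ and an integer $L\ge30$ with $\omega:=\gamma^L\le1/2$. Put $c=\omega/5$ and $B_0=1/(1-\gamma)$. The actions are $0,\dots,n-1$, and $\pi_b$ is uniform. The latent states are $\star$ and the pairs $(i,k)$, with a \emph{context} $1\le i\le n-1$ and a counter $0\le k\le2L$. The \emph{correct} action is $i$ at $(i,k)$ when $k\ge L$, and is $0$ at all other states.
\begin{itemize}
\item The correct action moves $(i,k)$ to $(i,k+1)$ if $k<2L$. It moves $(i,2L)$ to $\star$ with probability $1-\gamma$, and otherwise leaves it in place. It leaves $\star$ in place.
\item A wrong action moves $(i,k)$ to $(i,0)$, and moves $\star$ to $(i',0)$ with $i'$ uniform.
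\item State $(i,L)$ emits $i$, state $\star$ emits $\star$, and all other states emit $\emptyset$.
\item Every action other than $0$ has reward $-c$. Action $0$ has reward $1$ if the next observation is $\star$, and $0$ otherwise.
\end{itemize}
We rescale the rewards to $[0,1]$ at the end. Under $\pi_b$ the latent chain is irreducible, aperiodic and symmetric in the contexts. To be at $\star$ or to have $k\ge L$, the last $L$ actions must all be correct. These states therefore have total $\mu$-probability at most $3^{-L}$.

Fix a kernel $f>0$ with $N$ states and a temperature $\tau>0$. Call context $i$ \emph{recognized} if $b_s(i,2L)\ge c/4$ for some agent state $s$. The next two lemmas show that each recognized context occupies $\Omega(L)$ states, and that the learner tends to give up in every other context. The first sorts states by a likelihood statistic, in the manner of Hellman and Cover \cite{HC70}.

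\begin{lemma}[Recognition takes memory]\label{lem:count}
At most $80N/L$ contexts are recognized.
\end{lemma}

\begin{proof}
For a context $i$, define in the stationary data
\[
F(s)=\sum_{k=1}^L(2^k-1)\,\nu_s(i,L+k),\qquad \Lambda_i(s)=\mathbb P(a_{t-1}=i,\ s_t=s).
\]
A state $(i,L+k)$ with $k\ge1$ is entered only on input $(i,\emptyset)$, and its weight $2^k-1$ is at most one plus twice that of its predecessor. From every latent state, action $i$ produces $\emptyset$ with probability at least $\gamma$. Hence \eqref{eq:balance} gives
\[
F(s')\le\frac1n\sum_sf(s'|s,i,\emptyset)\bigl(2F(s)+|\nu_s|\bigr),\qquad
\Lambda_i(s')\ge\frac\gamma n\sum_sf(s'|s,i,\emptyset)\,|\nu_s|.
\]
For $z\ge1$, let $\cU=\{s:F(s)\ge z|\nu_s|\}$. Then $2F(s)+|\nu_s|\le2F(s)\mathbf 1_{\cU}(s)+3z|\nu_s|$. Summing over $s'\in\cU$ yields
\[
F(\cU)\le\tfrac23F(\cU)+\tfrac{3z}{\gamma}\Lambda_i(\cU),\qquad\text{so}\qquad F(\cU)\le10z\,\Lambda_i(\cU).
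\]
If $\cU$ is nonempty, it therefore contains a state with
\[
z|\nu_s|\le F(s)\le10z\,\Lambda_i(s)\le10z|\nu_s| .
\]
This state has $F(s)/|\nu_s|\in[z,10z]$ and $\Lambda_i(s)\ge|\nu_s|/10$.

If $i$ is recognized, then $\max_sF(s)/|\nu_s|\ge(2^L-1)\omega/20\ge1.8^L/40\ge2^{L/2}$. Taking $z=16^j$ for the integers $0\le j\le L/8$ gives at least $L/8$ distinct states with $\Lambda_i(s)\ge|\nu_s|/10$. Since $\sum_i\Lambda_i(s)\le|\nu_s|$, each state is counted for at most ten contexts.
\end{proof}

\begin{lemma}[The learner gives up]\label{lem:quit}
Let $i$ be unrecognized. Start the agent $(f,\widehat\pi_f)$ in any state and feed it the observation $\emptyset$ forever. Let $\Theta\in\{0,1,\dots,\infty\}$ be the first time that it plays an action other than $i$. Then $\mathbb E\gamma^\Theta\ge c/21$.
\end{lemma}

\begin{proof}
Let $\underline W=\min_sW(s)$ and $w=W-\underline W$. Since $W(s)\ge Q(s,0)\ge\gamma\underline W$, we have $\underline W\ge0$. The span of $W$ is at most that of $Q$, which is at most $1+c$ plus $\gamma$ times the span of $W$. Both spans are thus at most $2B_0$.

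Under any $b_s$, action $i$ produces an observation other than $\emptyset$ with probability at most $(1-\gamma)c/4$. Therefore
\[
Q(s,i)-\underline W\;\le\;\psi(s):=-\frac c2+\gamma\sum_{s'}f(s'|s,i,\emptyset)\,w(s').
\]
With $p=\widehat\pi_f(i|s)$, we claim that
\begin{equation}\label{eq:quit}
w(s)\le p\,\psi(s)+10B_0(1-p).
\end{equation}
If $\tau\le2B_0$, the identity $W(s)=Q(s,i)+\tau\log(1/p)$ gives $pw(s)\le p\psi(s)+\tau(1-p)$, and we add $(1-p)w(s)\le2B_0(1-p)$. If $\tau>2B_0$, then $\widehat\pi_f(0|s)\ge p\exp(-1)$, so $p\le3/4$. The right side of \eqref{eq:quit} is then at least $2.5B_0-c/2\ge w(s)$.

Iterating \eqref{eq:quit} gives $0\le w(s)\le-\frac c2B_0(1-\mathbb E\gamma^\Theta)+10B_0\,\mathbb E\gamma^\Theta$, which implies the lemma.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge3$, $\gamma\ge0.9$ and $\eps\le10^{-12}$. There is a finite POMDP with $n$ actions and uniform $\pi_b$ in which \eqref{eq:goal} fails whenever
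\[
N<\frac{n\log(1/\eps)}{2400\,(1-\gamma)} .
\]
The controller that the designed agents fail to match is deterministic and time-invariant.
\end{theorem}

\begin{proof}
Take $L=\lfloor\log(1/\eps)/(8\log(1/\gamma))\rfloor$. Then $L\ge32$, $\omega\le1/2$, $\omega^4\ge\sqrt\eps\ge10^6\eps$, and $L\ge\log(1/\eps)/(10(1-\gamma))$. The bound on $N$ gives $N<(n-1)L/160$. By Lemma~\ref{lem:count}, at least half of the contexts are unrecognized.

Let $v$ be the value of always playing the correct action, and write $v_k=v(i,k)$. Then $v(\star)=B_0$ and $v_{2L}=(\gamma-c)/(1-\gamma^2)\ge0.4B_0$. It follows that $v_L\ge(0.4\omega-c)B_0=cB_0$, that $v_k$ increases with $k$, and that $v_k=\gamma^{L-k}v_L$ for $k\le L$. A wrong action followed by correct play is worth at most $\gamma v_0$. So $v$ is the optimal value even when the latent state is observed. Since $v_0\le v_L/2$, a wrong action at a counter $k\ge L$ loses at least $cB_0/2$.

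Consider the controller with states $0,\dots,n-1$ that starts at $0$ and plays its state. It moves to $i$ on observing $i$, moves to $0$ on observing $\star$, and otherwise stays. If the initial counter is below $L$, it always plays correctly. From any other start its value is nonnegative. Thus
\[
J_n\ge\mathbb E\,v(x_0)-3^{-L}B_0 .
\]

Now start the designed agent at $(i,L)$, with $i$ unrecognized and any agent state. While it plays $i$ and observes $\emptyset$, the next observation is $\emptyset$ with probability at least $\gamma$. With probability at least $\gamma^t\,\mathbb P(\Theta=t)$, its first wrong action thus occurs at time $t$ and at a counter $k\ge L$. By Lemma~\ref{lem:quit} and Jensen's inequality, its value is below $v_L$ by at least
\[
\frac{cB_0}2\,\mathbb E\gamma^{2\Theta}\ge\frac{c^3B_0}{882}.
\]
From $(i,k)$ with $k<L$, rewards are nonpositive until $(i,L)$ is reached, and this takes at least $L-k$ steps. The value there is at most $\gamma^{L-k}(v_L-c^3B_0/882)\le v_k-\omega c^3B_0/882$. Such starts have probability at least $(1-3^{-L})/2$, and from all other starts the value is at most $v$. Since $3^{-L}\le10^{-8}\omega^4$,
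\[
J_n-V(f,\widehat\pi_f)\ge\Bigl(\frac{0.49}{110250}-10^{-8}\Bigr)\omega^4B_0\ge4\cdot10^{-6}\omega^4B_0\ge4\eps B_0 .
\]
This holds for every $f$ and $\tau$. Replacing $r$ by $(r+c)/(1+c)$ puts the rewards in $[0,1]$, rescales $\tau$, and divides the gap by at most $1.1$.
\end{proof}

We have not optimized the constants. Together, the two theorems determine the memory cost when the horizon is long relative to the accuracy.

\begin{corollary}[The memory cost of design]\label{cor:tight}
For $n\ge3$ and $3(1-\gamma)\le\eps\le10^{-12}$, with absolute implied constants,
\[
N^\star(n,\gamma,\eps)\asymp\frac{n\log(1/\eps)}{1-\gamma}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with $H=\lceil\log(3/\eps)/(1-\gamma)\rceil$ and $\chi\le\eps/3$.
\end{proof}

\section{Guarantees at Arbitrary Accuracy}
\label{sec:fine}

We now remove the additive $1$ from Theorem~\ref{thm:upper}. Throughout this section, $\eps\in(0,1)$ is arbitrary and $H=\lceil\log(3/\eps)/(1-\gamma)\rceil\ge2$, so that $\gamma^H\le\eps/3$. Both constructions let the agent state carry a promised continuation value, an idea from dynamic contracting \cite{SS87}. The first has a size independent of the alphabets. The second has a size polylogarithmic in $1/\eps$.

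\subsection{Calibrated Promises}

The term $\beta$ in Lemma~\ref{lem:once} vanishes if every label is the belief met in deployment. To keep $\alpha$ small, we split each node by its quantized continuation value. Quantized values are also used in \cite{Hut14}. Here the value is conditioned only on the previous agent state and the last input, which makes the update recursive.

\begin{theorem}[Linear memory at every accuracy]\label{thm:linear}
Under Assumption~\ref{ass:data}, if $\chi\le\eps/3$, then $D_N^\tau\ge J_n-\eps/(1-\gamma)$ for some $N=O\bigl(nH/(\eps(1-\gamma))\bigr)$.
\end{theorem}

\begin{proof}
Let $L=\lceil3/(\eps(1-\gamma))\rceil$ and $\Delta=1/(L(1-\gamma))$. Use copies $(m,k)$, $0\le k\le L$, of each node other than $m_0$. Define $\Sigma$ on these states and the root and exit states as in Theorem~\ref{thm:upper}.

Given $\sigma\in\Sigma$, construct a guided blueprint and the deployed measures $d_s$ together, forward in time. If $d_s\ne0$, set $b_s=\bar d_s$. If moreover $s$ is a copy of $m$ and $P(o|b_s,a_m)>0$, put $v=\ell_{mo}(b_s^{a_m,o})\in[0,L\Delta]$. On input $(a_m,o)$, move to $(mo,k)$ with probability $\max\{0,1-|v/\Delta-k|\}$. Set all remaining labels to $\mu$, and use copy $0$ in all remaining choices of a copy.

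The mean of $k\Delta$ in this move is $v$. Every contribution to $d_{(m',k)}$ has $v\ge(k-1)\Delta$, so $\ell_{m'}(b_{(m',k)})\ge(k-1)\Delta$ whenever $d_{(m',k)}\ne0$. Each step thus loses at most $\Delta$, and backward induction gives
\[
Q(s,a_s)\ge\ell_s(\bar d_s)-\Delta/(1-\gamma)\qquad\text{for active $s$ with }d_s\ne0 .
\]

The measures $d_s$ are continuous in $\sigma$, because each rounding probability is bounded and is continuous wherever the measure that it multiplies is nonzero. By backward induction, $Q(s,\cdot)$ is continuous wherever $d_s\ne0$. Indeed $W$ is bounded, and the probability in \eqref{eq:bellman} of moving from $s$ to $s'$ is continuous there and vanishes if $d_{s'}=0$. Let $\widehat\sigma$ be the policy of the blueprint. The map
\[
\sigma(\cdot|s)\mapsto(1-|d_s|)\,\sigma(\cdot|s)+|d_s|\,\widehat\sigma(\cdot|s)
\]
is then a continuous map of $\Sigma$ into itself. At a fixed point, $\widehat\sigma=\sigma$ wherever $d_s\ne0$, so deploying $\widehat\sigma$ generates the same measures $d_s$.

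Lemma~\ref{lem:once} applies with $\beta=0$ and $\alpha=\Delta/(1-\gamma)\le\eps/(3(1-\gamma))$. The $O(nLH)$ labels, listed by layer, form a derivation. Lemma~\ref{lem:realize} and \eqref{eq:trunc} finish the proof.
\end{proof}

\subsection{Logarithmically Many Promises}

A grid of promises has size proportional to $1/\eps$. To do better, we use the fact that a justified deviation \emph{gains} on the controller, and we spend a fraction $1/H$ of this gain at each step to pay for coarse promises. We bound the gain below by lines, as a function of the controller's value. The next lemma shows that few lines are needed. For a distribution $q$ on indices, $g_q$ and $W_q$ denote the $q$-averages of $g_j$ and $W_j$.

\begin{lemma}[Few lines suffice]\label{lem:lines}
Let $0<\eta\le1/2$, $\eta\le\kappa\le1$, $0<\xi\le1$, $B\ge2$ and $0\le e\le B$. Let $I$ be a compact interval of length at most $B$. For each $j\ge0$, let $g_j$ be an affine function of slope $\lambda_j=\frac\xi B((1+\eta)^j-1)$, and let $y_j\in I$ and $W_j\in\mathbb R$. Put $G=\max\{0,\sup_jg_j\}$. Suppose that $G\le B$ on $I$ and that
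\[
\min\{g_j(y_j),\,W_j-y_j\}\ge\kappa G(y_j)-e\qquad\text{for all }j.
\]
Then there is a set $\mathcal J$ of $O(\eta^{-1}\log(B/\xi))$ indices such that every $v\in I$ admits a distribution $q$ on $\mathcal J$ with
\begin{equation}\label{eq:lines}
\min\{g_q(v),\,W_q-v\}\ge(\kappa-\eta)G(v)-(1+\eta)e-2\xi .
\end{equation}
\end{lemma}

\begin{proof}
The function $G$ is convex, nondecreasing and lower semicontinuous. Suppose first that $y_j\le v\le y_{j+1}$ for some $j$. Write $v=y_j+\theta\Delta$ with $\Delta=y_{j+1}-y_j$, and give $j$ and $j+1$ the weights $1-\theta$ and $\theta$. Convexity gives $W_q-v\ge\kappa G(v)-e$ and
\[
g_q(v)\ge\kappa G(v)-e-\theta(1-\theta)(\lambda_{j+1}-\lambda_j)\Delta .
\]
Now $\lambda_{j+1}-\lambda_j=\eta(\lambda_j+\xi/B)$ and $\theta\lambda_j\Delta=g_j(v)-g_j(y_j)\le G(v)+e$. The last term subtracted is thus at most $\eta(G(v)+e+\xi)$. So this \emph{interpolation} satisfies \eqref{eq:lines}.

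Let $j_0$ be the first index with $\lambda_{j_0}\ge2B/\xi$, and put $0,\dots,j_0$ in $\mathcal J$. If $v\le y_0$, index $0$ alone works, since $g_0$ is constant and $G$ is nondecreasing. If $y_0<v\le y_{j_0}$, then $y_j\le v\le y_{j+1}$ for some $j<j_0$, and we interpolate.

It remains to treat $v>y_{j_0}$. Let $\bar v=\max I$. Since $\lambda_j(\bar v-y_j)=g_j(\bar v)-g_j(y_j)\le2B$, we have $\bar v-y_j\le\xi$ for $j\ge j_0$. Also $y_j\to\bar v$, so $G(y_j)\to G(\bar v)$. Let $z_k=\xi((1+\eta)^k-2)$ for $k\ge0$. For each $k$ with $z_k<G(\bar v)$, let $j(k)$ be the first $j\ge j_0$ with $G(y_j)\ge z_k$. Add $j(k)-1$ and $j(k)$ to $\mathcal J$, which then has the stated size.

Choose $k$ with $z_k<G(v)\le z_{k+1}$, and let $j=j(k)$. If $y_j>v$, then $j>j_0$ and $G(y_{j-1})<z_k<G(v)$. Hence $y_{j-1}<v$, and we interpolate. If $y_j\le v$, use index $j$ alone. Then $g_j(v)\ge\kappa z_k-e$ and $W_j-v\ge\kappa z_k-e-\xi$. Since $z_k=z_{k+1}-\eta(z_k+2\xi)\ge(1-\eta)G(v)-\xi$, we again obtain \eqref{eq:lines}.
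\end{proof}

\begin{theorem}[Polylogarithmic dependence on accuracy]\label{thm:polylog}
Under Assumption~\ref{ass:data}, if $\chi\le\eps/20$, then $D_N^\tau\ge J_n-\eps/(1-\gamma)$ for some $N=O(n|\cA|H^4)$.
\end{theorem}

\begin{proof}
Set $\xi=\eps/20$, $\eta=1/H$ and $B=2/(1-\gamma)$. Let $\cB_t$ be the convex hull of the finitely many beliefs obtained from $\mu$ by $t$ successive updates $b\mapsto b^{a,o}$. Updates map $\cB_t$ into $\cB_{t+1}$. We build a blueprint backward in time, with the labels of layer $t$ in $\cB_t$. For a state $s$ of layer $t$, let $U_s(d)$ be the true expected discounted sum of $r+\xi$ over times $t,\dots,H-1$, starting from $s$ and $x_t\sim d$.

\emph{Exit states.} All transitions from $\bot_t$ lead to $\bot_{t+1}$. Its label minimizes $\log\sum_a\exp(r(b,a)/\tau)$ over $b\in\cB_t$. The first-order condition says that the label also minimizes $\sum_a\sigma(a|\bot_t)\,r(d,a)$ over $d\in\cB_t$. With \eqref{eq:softmax} and $\chi\le\xi$, backward induction gives
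\begin{equation}\label{eq:exit}
U_{\bot_t}(d)\ge W(\bot_t)\qquad\text{for all }d\in\cB_t .
\end{equation}

\emph{The induction hypothesis.} Each node $m\in M_t$ will have finitely many \emph{options}. An option $j$ is a distribution on layer $t$ together with an affine function $g_j$. We write $U_j$ and $W_j$ for averages over this distribution, and put $G_m=\max\{0,\max_jg_j\}$ and $I_m=\ell_m(\cB_t)$. Define
\[
\kappa_t=t/H,\qquad e_H=0,\qquad e_t=(1+\eta)(\gamma e_{t+1}+\xi)+2\xi .
\]
Then $e_t\le3.5\,\xi(1+\eta)^H/(1-\gamma)\le10\xi/(1-\gamma)\le B$. We maintain two properties.
\begin{enumerate}
\item[(A)] $U_j(d)\ge\ell_m(d)+g_j(\ell_m(d))$ for all options $j$ and all $d\in\cB_t$, and $G_m\le B$ on $I_m$.
\item[(B)] Each $v\in I_m$ admits a mixture $q$ of options with $\min\{g_q(v),W_q-v\}\ge\kappa_tG_m(v)-e_t$.
\end{enumerate}
At time $H$ both hold with a single option and $U=W=g=0$. Assume them at time $t+1$. Fix $m\in M_t$, and write $\kappa=\kappa_{t+1}$ and $e=e_{t+1}$.

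\emph{Plans.} A \emph{plan} is a triple $(b,q,p)$, where $b\in\cB_t$, $p\in[0,1]$, and $q=(q_o)$ gives a mixture of the options of $mo$ for each $o$. It defines two states, $\mathsf{go}$ and $\mathsf{stop}$, both labeled $b$. From $\mathsf{go}$, the input $(a_m,o)$ leads to a state drawn according to $q_o$. All other transitions from either state lead to $\bot_{t+1}$. The plan draws $\mathsf{go}$ with probability $p$ and $\mathsf{stop}$ otherwise. Let $U$ and $W$ be the corresponding averages. On $\cB_t$ define
\begin{align*}
Z_a(d)&=r(d,a)+\gamma W(\bot_{t+1})-\ell_m(d),\qquad Z(d)=\max_aZ_a(d),\\
Y_q(d)&=\gamma\sum_oP(o|d,a_m)\,g_{q_o}\bigl(\ell_{mo}(d^{a_m,o})\bigr),\\
\Gamma(d)&=\gamma\sum_oP(o|d,a_m)\,G_{mo}\bigl(\ell_{mo}(d^{a_m,o})\bigr),\\
C(d)&=p\Bigl[\sigma(a_m|\mathsf{go})Y_q(d)+\sum_{a\ne a_m}\sigma(a|\mathsf{go})Z_a(d)\Bigr]+(1-p)\sum_a\sigma(a|\mathsf{stop})Z_a(d).
\end{align*}
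The functions $Z_a$, $Y_q$ and $C$ are affine in $d$, the function $\Gamma$ is continuous and nonnegative, and $C$ depends continuously on the plan. By (A) and \eqref{eq:exit},
\begin{equation}\label{eq:cert}
U(d)\ge\ell_m(d)+C(d),\qquad C(d)\le\Psi(d):=\max\{\Gamma(d),Z(d)\}\le B .
\end{equation}
Note that $\Psi$ does not depend on the plan.

Call the plan \emph{admissible} if $p$ maximizes $p\kappa\Gamma(b)+(1-p)Z(b)$ and
\begin{equation}\label{eq:adm}
\min\{Y_q(b),\ Q(\mathsf{go},a_m)-\ell_m(b)\}\ge\kappa\Gamma(b)-\gamma e .
\end{equation}
We claim that an admissible plan satisfies
\begin{equation}\label{eq:own}
\min\{C(b),\ W-\ell_m(b)\}\ge\kappa\Psi(b)-\gamma e-\xi .
\end{equation}
Let $u=\max\{\kappa\Gamma(b),Z(b)\}\ge\kappa\Psi(b)$. If $p>0$, then $\kappa\Gamma(b)=u$, so $W(\mathsf{go})-\ell_m(b)\ge u-\gamma e$. For $a\ne a_m$ we have $Z_a(b)=Q(\mathsf{go},a)-\ell_m(b)$. By \eqref{eq:adm} and \eqref{eq:softmax}, the bracket in $C(b)$ is therefore at least
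\[
u-\gamma e+\sum_{a\ne a_m}\sigma(a|\mathsf{go})\bigl(Q(\mathsf{go},a)-Q(\mathsf{go},a_m)\bigr)\ge u-\gamma e-\xi .
\]
If $p<1$, then $Z(b)=u$, and \eqref{eq:softmax} gives $W(\mathsf{stop})-\ell_m(b)\ge u$ and $\sum_a\sigma(a|\mathsf{stop})Z_a(b)\ge u-\xi$. Averaging over the two states proves \eqref{eq:own}.

\emph{One plan for each slope.} Fix a slope $\lambda_j$ from Lemma~\ref{lem:lines}. Associate with a plan $(b,q,p)$ the set of all $(b',q',p')$ such that $b'$ minimizes $C-\lambda_j\ell_m$ over $\cB_t$ and $(b,q',p')$ is admissible. Here $C$ is the function of the plan $(b,q,p)$. This set is nonempty, because applying (B) at $\ell_{mo}(b^{a_m,o})$ for each $o$ gives \eqref{eq:adm}. It is convex, and the correspondence has a closed graph. By Kakutani's theorem, there is an admissible plan whose label $b_j$ minimizes its own function $C_j-\lambda_j\ell_m$. Make this plan option $j$, with
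\[
y_j=\ell_m(b_j),\qquad g_j(v)=C_j(b_j)+\lambda_j(v-y_j).
\]
Then $g_j(\ell_m(d))\le C_j(d)\le\Psi(d)$ on $\cB_t$, and (A) follows from \eqref{eq:cert}. Moreover $G=\max\{0,\sup_jg_j\}$ satisfies $G(y_j)\le\Psi(b_j)$. By \eqref{eq:own}, Lemma~\ref{lem:lines} applies on $I_m$ with error $\gamma e+\xi$. Keep only the options in $\mathcal J$. Since $G_m\le G$, property (B) holds at time $t$. This completes the induction.

\emph{The return.} At time $0$, properties (A) and (B) give a mixture, and hence a single state $s_0$, with $U_{s_0}(\mu)\ge\ell_{m_0}(\mu)-e_0$. Discard the rest of layer $0$. Removing the bonus $\xi$ and using \eqref{eq:trunc}, the return is at least
\[
J_n-\frac{11\xi+\eps/3}{1-\gamma}\ge J_n-\frac{\eps}{1-\gamma}.
\]

\emph{The size.} Each node contributes $O(H\log(B/\xi))=O(H^2)$ states, so the blueprint has $O(nH^3)$ states. With $W$ fixed on the next layer, the vector $Q(s,\cdot)\in\mathbb R^{\cA}$ is affine in the label of $s$. By Carath\'eodory's theorem, we can replace each label by a mixture of at most $|\cA|+1$ of the beliefs that generate $\cB_t$, without changing $Q$. The policy and the return are then unchanged as well. Each generating belief has a derivation of length at most $H$. Concatenating these gives a derivation of length $O(n|\cA|H^4)$, and Lemma~\ref{lem:realize} finishes the proof.
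\end{proof}

\begin{remark}
Fix an action set with at least three elements, and let $\gamma\ge0.9$ and $\eps\le10^{-12}$. By Theorems~\ref{thm:lower} and~\ref{thm:polylog}, the worst-case number of extra bits, $\log_2(N/n)$, lies between $\log_2H-O(1)$ and $4\log_2H+O(1)$. It grows only doubly logarithmically in $1/\eps$.
\end{remark}

\section{Conclusions}

We asked how much is lost when a designer chooses only the agent-state kernel and leaves the policy to soft $Q$-learning. In every environment with stationary data, the loss can be made up with memory that is linear in the size of the controller to be matched. For long horizons, the overhead is of the order of the effective horizon, and no smaller order is possible. A globally optimal outer search in the scheme of \cite{VBB26}, over all positive kernels of this size, therefore competes with direct optimization over finite-state controllers.

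Our results concern the optimal value of the design problem. The kernels depend on the environment, and the data visit some of their states very rarely. We make no claim about the number of samples or outer iterations needed, and it would be useful to know how far fresh data from the learned policy can reduce them. Two questions about memory also remain. One is the exact order of $N^\star$ when $\eps$ is much smaller than $1-\gamma$. The other is whether the overhead is still multiplicative when $n$ grows and the action set stays fixed, since our lower bound uses $n$ actions.

\end{document}
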